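# THREE DIRECTIONS SUFFICE: SLICED GROMOV-WASSERSTEIN METRICS WITHOUT ROTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sliced Gromov-Wasserstein discrepancy can be made rotation invariant by optimizing over a rotation, which has about $d^2/2$ parameters. The max-min formulation matches single directions instead, but it vanishes on some non-isometric pairs. We show that three directions are enough in every dimension, if each measure generates further directions from them through its moments. For every compactly supported measure, three generic directions generate the whole space, except in matrix blocks on which the measure has full orthogonal, unitary or symplectic symmetry. The statement is false for two directions. This gives a sliced distance, built from three random directions and no rotation, that is a metric up to isometry. It also shows that the max-min game, played repeatedly with five directions, determines a measure up to the heights of its symmetric blocks. For $d\ge 9$, the game with $k$ directions separates all compactly supported measures exactly when $k\ge d/2$.

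## 1 INTRODUCTION

The Gromov-Wasserstein (GW) distance vanishes exactly on isometric pairs of measures (Mémoli, 2011). Sliced versions aim to keep this property while comparing only one-dimensional projections. Vayer et al. (2019) obtain invariance by minimizing over the Stiefel manifold. The max-min sliced distance MSGW (Anonymous, 2026) removes that step: an adversary picks a direction for one measure, and a responder picks a direction for the other.

One direction is too few for general measures (Section 2), while $d$ directions amount to a rotation. This raises the question whether a number of directions *independent of the dimension* can replace the rotation. We show that it can. The difficulty is that the measure is arbitrary, so we must describe all measures on which the generation of new directions stalls. Table 1 summarizes the outcome.

| Distance | What is searched or sampled | Separates non-isometric measures |
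|---|---|---|
| Sliced inner product GW | a rotation | yes |
| MSGW | one direction | no |
| **MSGW₅ (this paper)** | five directions at a time | up to block heights |
| **ASGW (this paper)** | three random directions | yes |

Table 1: Rotation invariant sliced distances on compactly supported measures in $\mathbb R^d$.

**Related work** Gong et al. (2026) prove that their sliced inner product GW distance separates compactly supported measures. It retains the Stiefel optimization. Other completeness results use an order that is unbounded, as for sliced distance matrices (Xu & Wu, 2026), or that grows with $d$, as for the Weisfeiler-Leman test on point clouds (Delle Rose et al., 2023). Balanov et al. (2026) recover the rotational invariants of order at most $k$ from random $k$-dimensional projections.

The closest mathematical work is that of Mendes & Radeschi (2020). They recover the orbits of a compact group from gradients of its invariants at several generic points, when the identity component is a torus or there are at least $d$ points. We need neither assumption, and we start with no group. Eaton (1986) characterized spherical measures by the self-consistency of all lines. Theorem 3.1 is a result of the same kind under a much weaker hypothesis.

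Our proof borrows the use of holonomy from Olmos (1990) and the index inequality from Andreev et al. (1967). The subspaces we study resemble the generalized sections of Gorodski et al. (2004). Our repeated game is a metric form of the pebble game (Immerman, 1982).

**Contributions**

- We determine what three generic directions generate, for every compactly supported measure (Theorem 3.1). The number three is optimal (Proposition 5.1).
- We define an adaptive sliced distance from three random directions and prove that it is a metric up to isometry (Theorem 3.3).
- We identify what the repeated max-min game cannot see, and find the exact number of directions at which it becomes a metric for $d\ge9$ (Theorem 3.5 and Corollary 3.6).

**Notations** The measures $\mu$ on $V=\mathbb R^p$ and $\nu$ on $W=\mathbb R^q$ are centered, compactly supported probability measures. They are *isometric* if a linear isometry of $V$ onto $W$ carries one to the other. After zero-padding to $p=q$, this is equivalent to $GW(\mu,\nu)=0$. We write $P_u(x)=\langle u,x\rangle$. *Generic* means outside a proper algebraic subset.

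For $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, the matrix space $\mathbb K^{N\times m}$ has inner product $\operatorname{Re}\operatorname{tr}(u^*v)$. The group $O(N,\mathbb K)$ of unitary matrices over $\mathbb K$ acts on it from the left. Its orbits are the level sets of the Gram matrix $u^*u$.

## 2 BACKGROUND AND PREVIOUS WORKS

**Max-min sliced Gromov-Wasserstein distance** MSGW is the Hausdorff distance between the sets of projections of $\mu$ and $\nu$ along unit vectors. Theorem 3.2 of Anonymous (2026) states that it vanishes only on isometric pairs. The argument there addresses uniform point clouds, and the statement fails for general measures.

To see this, let $\mu_A$ be uniform on the image of the unit ball under a positive diagonal matrix $A$. Its projection along $\theta$ is a fixed law scaled by $\|A\theta\|$. Hence all the measures with $A=\operatorname{diag}(1,a,3)$ and $1\le a\le3$ have the same set of projections.

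**Slices** We record a slice as $S_\mu(u)=(\|u\|,(P_u)_\#\mu)$. Two slices are compared by the metric $\delta$, which adds the absolute difference of the norms to the 1-Wasserstein distance $W_1$ between the laws. For point clouds, $W_1$ is computed exactly by sorting.

**Self-consistent subspaces** Let $f_r(u)=\int\langle u,x\rangle^r\,d\mu(x)$ for $r\ge1$, and define $g_r$ likewise for $\nu$. These polynomials determine the measures. The gradient
$$\nabla f_r(u)=r\int\langle u,x\rangle^{r-1}x\,d\mu(x)$$
produces a new direction from $u$.

A subspace $U$ is *self-consistent* if $\nabla f_r(U)\subset U$ for all $r$. By density of polynomials, this means that for $X\sim\mu$ the component of $X$ in $U^\perp$ has conditional mean zero given the component in $U$ (cf. Tarpey & Flury, 1996). The fixed space of any group of symmetries of $\mu$ is self-consistent.

For a triple $x\in V^3$, let $U_\mu(x)$ be the smallest self-consistent subspace containing it. A *word* is a formal expression built from three symbols by rational linear combinations and the operations $\nabla f_r$. There are countably many words $w_1,w_2,\dots$, and each defines a polynomial map $w^\mu:V^3\to V$. The values $w^\mu(x)$ are dense in $U_\mu(x)$. Thus $\dim U_\mu(x)$ is maximal on a nonempty Zariski open set $\Omega_\mu$, on which $U_\mu(x)$ varies smoothly.

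## 3 SLICING FROM THREE DIRECTIONS

Symmetry can keep $U_\mu(x)$ small. For a spherical measure, it is the span of $x$. Our main theorem says that the matrix versions of this example are the only obstruction.

**Theorem 3.1** (Three directions). *For every $\mu$ there is an orthogonal decomposition*
$$V=V_0\oplus V_1\oplus\dots\oplus V_s,\qquad V_\alpha\cong\mathbb K_\alpha^{N_\alpha\times m_\alpha},\quad N_\alpha\ge3m_\alpha\quad(1\le\alpha\le s),$$
*with $s\ge0$, and with $\mathbb K_\alpha=\mathbb R$ whenever $m_\alpha=1$, such that:*

1. *(Symmetry) $\mu$ is invariant under $G=\prod_\alpha O(N_\alpha,\mathbb K_\alpha)$, acting trivially on $V_0$.*
2. *(Generation) For $x\in\Omega_\mu$, the components of $x_1,x_2,x_3$ in $V_\alpha$ have $3m_\alpha$ independent columns. The space $U_\mu(x)$ is the sum of $V_0$ and, for each $\alpha$, the matrices whose columns lie in the span of these columns.*

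*The spaces $U_\mu(x)$ with $x\in\Omega_\mu$ are therefore conjugate under $G$. Call the projection of $\mu$ onto one of them the **core** of $\mu$, and call $N_\alpha$ the **height** of the block $V_\alpha$. The decompositions also satisfy:*

3. *(Rigidity) Any isometry between the cores of $\mu$ and $\nu$ matches their blocks, with the same $\mathbb K_\alpha$ and $m_\alpha$. If matched blocks have equal heights, it extends to an isometry between $\mu$ and $\nu$.*

In particular, if $\mu$ has finitely many symmetries, three generic directions generate all of $V$. In general, the heights can be read from the distribution of three random directions.

**Definition 3.2** (Adaptive sliced GW distance). *The signature of $x\in V^3$ is the sequence $\big(S_\mu(w_i^\mu(x))\big)_{i\ge1}$. Compare two signatures by $\sum_i2^{-i}\min\{1,\delta_i\}$, where $\delta_i$ is the distance between their $i$-th slices. Then $ASGW(\mu,\nu)$ is the 1-Wasserstein distance between the laws of the signatures of three independent standard Gaussian vectors in $V$ and in $W$.*

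**Theorem 3.3** (ASGW is a metric up to isometry). *ASGW is symmetric, satisfies the triangle inequality, and vanishes if and only if $\mu$ and $\nu$ are isometric. On measures supported in a fixed ball of $\mathbb R^d$, it induces the same topology as GW.*

We next return to the max-min game and allow the players to keep earlier directions on the table.

**Definition 3.4** (Repeated max-min distance). *A position is a pair $(\theta,\phi)\in(\mathbb S^{p-1})^k\times(\mathbb S^{q-1})^k$. Its cost is*
$$c(\theta,\phi)=\max_{\|t\|_1\le1}\delta\Big(S_\mu\big(\textstyle\sum_it_i\theta_i\big),\,S_\nu\big(\sum_it_i\phi_i\big)\Big).$$
*A strategy is a nonempty set $\mathcal S$ of positions with the following property. From any position in $\mathcal S$, every replacement of one $\theta_i$ can be answered by a replacement of $\phi_i$ that stays in $\mathcal S$, and vice versa. Put*
$$MSGW_k(\mu,\nu)=\inf_{\mathcal S}\ \sup_{(\theta,\phi)\in\mathcal S}c(\theta,\phi).$$

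For $k=1$ this is MSGW with $W_1$ in place of the one-dimensional GW distance, and it has the same zeros. Every tuple on either side occurs in every strategy. Strategies can therefore be composed as relations, which gives the triangle inequality.

**Theorem 3.5** (The game sees everything but heights). *Let $k\ge5$.*

1. *If $MSGW_k(\mu,\nu)=0$, there is an isometry of the cores with the following property. Any two matched blocks either have equal heights, or both exceed their part in the core by at least $k-3$ real dimensions.*
2. *Conversely, $MSGW_k(\mu,\nu)=0$ if there is an isometry of the cores under which any two matched blocks have equal heights or both have height at least $km_\alpha$.*

**Corollary 3.6.** *Let $p=q=d$.*

1. *If the symmetry group of $\mu$ contains no copy of $O(5)\times O(5)$, then $MSGW_5(\mu,\nu)=0$ implies that $\nu$ is isometric to $\mu$.*
2. *For $d\ge9$, $MSGW_k$ is a metric up to isometry if and only if $k\ge d/2$.*

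The idea behind Theorem 3.1 is as follows. If $U_\mu(x)\ne V$, the three vectors can be pushed out of this subspace independently. The resulting family of subspaces has curvature, and its curvature operators are infinitesimal symmetries of the core. Appendix A shows that the orbits of these symmetries are cut out by linear and quadratic forms. Appendix B extends those forms to all of $V$.

## 4 COMPUTATIONAL APPROXIMATION

**Remark 4.1** (Complexity). On $n$ points in $\mathbb R^d$, evaluating $\nabla f_r$ takes two matrix-vector products and an entrywise power. Enumerate the words so that subwords come first, keep the first $M$, and sample $L$ triples for each measure. Estimating ASGW is then one $L\times L$ assignment problem. Counting a power as one operation, the total cost is $\mathcal O(LMn(d+\log n)+L^2Mn+L^3)$. Truncation changes the value by at most $2^{-M}$, and the sampling error tends to zero almost surely as $L\to\infty$.

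**Proposition 4.2.** *Let $\mu,\nu$ be supported in the unit ball of $\mathbb R^d$, and let $0<\varepsilon<1$. Restricting the players to $\varepsilon$-nets of the sphere changes $MSGW_k$ by at most $4\varepsilon$. For $n$-point measures, $MSGW_k$ can be computed to additive error $\varepsilon$ in time $(2/\varepsilon)^{\mathcal O(kd)}n\log n$.*

For $k=5$ the exponent is linear in $d$. For a fine net of rotations it is quadratic.

## 5 EXAMPLES

**Heights can be invisible to the game** Let $d\ge2k+1$. Consider the ellipsoid measures $\mu_A$ in which $A$ has eigenvalues $1$ and $2$, with the eigenvalue $1$ of multiplicity $k$ in one measure and $k+1$ in the other. All four eigenspaces have dimension at least $k$. The responder can therefore keep the Gram matrices of the $k$ directions equal within corresponding eigenspaces. This strategy has cost zero, so $MSGW_k$ vanishes on a non-isometric pair.

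**The quaternionic projective plane** With two directions there is an obstruction of a different kind.

**Proposition 5.1.** *Parts 1 and 2 of Theorem 3.1 cannot both hold in general if triples are replaced by pairs and $3m_\alpha$ by $2m_\alpha$. A counterexample is the invariant measure on the quaternionic projective plane in $\mathbb R^{14}$.*

## 6 CONCLUSION AND FUTURE WORK

A bounded number of directions can replace the rotation in sliced GW comparison, in every dimension. The separation results are qualitative: we prove no explicit lower bound in terms of GW. The number three is optimal in the structure theorem. We do not know whether two random directions suffice in Theorem 3.3, or whether five can be lowered in Theorem 3.5.

# Supplementary material

Appendix A proves a statement about spaces of linear maps. Appendix B derives the results of the paper from it.

## A THREE-TRANSITIVE SPACES OF LINEAR MAPS

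Let $U,Y$ be Euclidean spaces. A *system* is a linear subspace $\mathcal D\subset\operatorname{Hom}(U,Y)$ such that $D\mapsto(Dx,Dy,Dz)$ maps onto $Y^3$ for some triple in $U$, and hence for a generic triple. We allow $Y=0$. Put
$$[D,D']=D^*D'-D'^*D\in\mathfrak{so}(U).$$
Let $K=K_{\mathcal D}$ be the closed group generated by the exponentials of these operators. It is compact and connected, with Lie algebra $\mathfrak k$.

**Proposition A.1.** *The orbits of $K$ are the joint level sets of the $K$-invariant linear and quadratic forms.*

### A.1 BASIC PROPERTIES

Call $u$ *regular* if $\mathcal Du=Y$. Write $\mathcal D_{xy}=\{D\in\mathcal D:Dx=Dy=0\}$. For a generic triple, prescribing values gives
$$\{D:Dx=0\}=\mathcal D_{xy}+\mathcal D_{xz},\qquad \mathcal D=\mathcal D_{xy}+\mathcal D_{xz}+\mathcal D_{yz}.\tag{1}$$

**Lemma A.2.**

(a) *If $h$ is a $K$-invariant polynomial and $u$ is regular, there is a unique $L_u\in\operatorname{End}(Y)$ with $D\nabla h(u)=L_uDu$ for all $D$. It is symmetric and depends smoothly on $u$.*

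(b) *Let $a\in\operatorname{End}(U)$. Suppose that for generic $u$, $Du=0$ implies $Dau=0$. Then $Da=\rho(a)D$ for all $D$, with a unique $\rho(a)\in\operatorname{End}(Y)$. This applies, with $\rho(a)$ symmetric, to every symmetric $a$ commuting with $K$.*

(c) *The common kernel of $\mathcal D$ is the fixed space of $K$.*

(d) *The restriction of $\mathcal D$ to a $K$-invariant subspace $U'$ is a system with values in a subspace of $Y$. Its group is the image of $K$ in $O(U')$.*

*Proof.* (a) Invariance gives $\langle\nabla h(u),[D,D']u\rangle=0$, that is,
$$\langle D\nabla h(u),D'u\rangle=\langle D'\nabla h(u),Du\rangle.$$
Hence $Du=0$ implies $D\nabla h(u)=0$, which defines $L_u$. The same identity makes $L_u$ symmetric. Smoothness follows by using a smooth right inverse of $D\mapsto Du$.

(b) For generic $u$, write $Dau=\rho_uDu$. For a generic pair,
$$\rho_{u+v}(Du+Dv)=\rho_uDu+\rho_vDv,$$
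where $Du$ and $Dv$ are arbitrary. So $\rho_u=\rho_v$. For the last claim, apply (a) to $h(u)=\langle au,u\rangle/2$.

(c) A vector killed by $\mathcal D$ is killed by every $[D,D']$. If $u_0$ is fixed, then (a) with $h=\langle u_0,\cdot\rangle$ gives $Du_0=L_uDu=L_vDv$ for a generic pair. This forces $L_u=0$.

(d) Let $e$ be the orthogonal projection onto $U'$. Then $\rho(e)$ is a symmetric idempotent. Every $D$ is block diagonal with respect to $e$ and $\rho(e)$, and both claims follow. □

### A.2 THREE SPECIAL CASES

**Lemma A.3** (Matrices). *Let $U=\mathbb K^{N\times m}$ with $N>m\ge2$. If $K$ preserves $h(u)=\operatorname{tr}((u^*u)^2)$, then it preserves $u^*u$.*

*Proof.* Put $M=\mathbb K^{m\times m}$. Let $Z(x,y)$ be the smallest real subspace containing $x,y$ and closed under $u\mapsto uu^*u$. We first show that $Z(x,y)=xM+yM$ for generic pairs.

The inclusion $\subset$ always holds. By semicontinuity of dimension, it suffices to find one pair for which $Z=Z(x,y)$ contains all matrices supported in the first $N'=\min(N,2m)$ rows.

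Let $E_{ab}$ denote the matrix units. Let $\mathbf i,\mathbf j$ be the usual imaginary units, read as zero when absent from $\mathbb K$. Take
$$x=\sum_{l\le m}lE_{ll},\qquad y=\sum_{l=2}^m(E_{1l}+E_{l1})+\mathbf i(E_{12}+E_{21})+\mathbf jE_{22}+\sum_{l\le N'-m}E_{m+l,l}.$$
Iterated cubes of $x$ span all $E_{ll}$ with $l\le m$. By polarization, $Z$ is closed under $s(a,b,c)$, the sum of $ab^*c$ over the six orderings of its arguments.

Split $y$ into joint eigenvectors of the commuting operators $s(E_{ll},E_{ll},\cdot)$. Split its $(1,2),(2,1)$ part further using $s(E_{11},E_{22},\cdot)$, which takes the adjoint on those entries. This shows that $Z$ contains
$$E_{1l}+E_{l1},\qquad \mathbf i(E_{12}+E_{21}),\qquad E_{m+1,1},\qquad \mathbf jE_{22}+E_{m+2,2},$$
where the last summand is omitted if $N'=m+1$.

If the nonzero rows of $c$ are disjoint from those of $u$ and $v$, then
$$s(u,v,c)=c\,(u^*v+v^*u).\tag{2}$$
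Hence the part of $Z$ supported in row $m+1$ is stable under right multiplication by $E_{ll}$, $E_{1l}+E_{l1}$, $\mathbf i(E_{12}-E_{21})$ and $\mathbf j(E_{12}-E_{21})$. These generate $M$, so $Z$ contains that entire row.

Now use (2) with $u,v$ in row $m+1$. Hermitian matrices generate $M$, so $cM\subset Z$ whenever $c\in Z$ vanishes in that row. Taking $c=x$ and $c=y-E_{m+1,1}$ proves the claim.

Next let $(x,y)$ be generic. The common kernel of $\mathcal D_{xy}$ contains $x$, so regular vectors are dense in it. By Lemma A.2(a), it is closed under $\nabla h(u)=4uu^*u$. It therefore contains $xM$. By (1), for generic $x$, $Dx=0$ implies $D(xb)=0$ for all $b\in M$.

Lemma A.2(b) now gives $D(ub)=\rho(b)Du$. By Lemma A.2(a), $\rho(u^*u)$ is symmetric for generic $u$. Hence $\rho(b)$ is symmetric for every Hermitian $b$. It follows that each $D^*D'$ commutes with right multiplication by Hermitian matrices, so $K$ preserves $u^*u$. □

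**Lemma A.4** (Jordan algebras). *Let $J$ be the Jordan algebra of $3\times3$ Hermitian matrices over the quaternions or octonions, and let $U$ be its traceless part. If $K$ preserves $\operatorname{tr}u^3$, then $Y=0$.*

*Proof.* Extend each $D$ to $J$ by $D1=0$. Lemma A.2(a), after rescaling, gives $D(u^2)=2L_uDu$ for regular $u\in U$.

For a generic pair, expand this identity at $su+tv$, using maps $D$ with $Dv=0$. For $s\neq0$ we obtain $L_{su+tv}=sL_u+tC$, with $C$ independent of $s,t$. By continuity $C=L_v$. Differentiating $L_{u+v}=L_u+L_v$ shows that the derivative of $L$ is constant. Since $L$ is homogeneous of degree one, it is linear. Setting $L_1=I$, we get
$$D(u\circ v)=L_uDv+L_vDu\qquad(u,v\in J).\tag{3}$$

For traceless $u$, the Cayley-Hamilton identity reads $u^3=\frac12\operatorname{tr}(u^2)u+\det(u)1$. Applying $D$ yields $2L_u^2+L_{u^2}=\frac12\operatorname{tr}(u^2)I$. Thus $\sigma(u)=\operatorname{tr}(u)I-2L_u$ satisfies $\sigma(1)=I$ and $\sigma(u^2)=\sigma(u)^2$.

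For the diagonal idempotents $e_1,e_2,e_3$, the operators $\sigma(e_i)$ are therefore orthogonal projections with sum $I$. Their ranges are $\ker L_{e_i}$. Let their dimensions be $n_1\le n_2\le n_3$, with sum $n=\dim Y$.

The unital algebra $J$ is generated by the following elements:

- a diagonal matrix $a$ with distinct entries;
- the matrices $E_{12}+E_{21}$ and $E_{13}+E_{31}$;
- at most three matrices in positions $(2,3),(3,2)$, whose entries generate the division algebra.

By (3), $D$ is determined by its values on these, and $Da$ determines every $De_i$. If an off-diagonal generator $v$ avoids index $i$, then $e_i\circ v=0$. So (3) determines $Dv$ modulo $\ker L_{e_i}$. Consequently
$$3n\le\dim\mathcal D\le n+n_3+n_2+3n_1\le\tfrac83n,$$
and $n=0$. □

**Lemma A.5** (Finite stabilizers). *Proposition A.1 holds if a generic pair in $U$ has zero stabilizer in $\mathfrak k$.*

*Proof.* Take a generic triple. For $D,D'\in\mathcal D_{xy}$, the operator $[D,D']$ kills $x$ and $y$, so it vanishes. Thus
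$$\langle Du,D'v\rangle=\langle D'u,Dv\rangle\qquad(u,v\in U).$$
Taking $v=z$ shows that $D\mapsto Dz$ is a bijection from $\mathcal D_{xy}$ to $Y$. Write $Du=T(u)Dz$. Then $T(z)=I$, and every $T(u)^*T(v)$ is symmetric. So the $T(u)$ are symmetric and commute. A joint eigenbasis gives a basis of $\mathcal D_{xy}$ consisting of rank one maps.

By (1), rank one maps span $\mathcal D$. The bracket of two such maps is zero or an infinitesimal rotation of a plane. Hence $K$ is the closed group generated by the rotations of some planes $\Pi$.

Fix such a plane, with orthonormal basis $a,b$. Put $\zeta=a+ib$, and let $E\in\mathfrak k$ be its generator with $E\zeta=i\zeta$. Extend the inner product bilinearly. For $X\in\mathfrak k$ we have $\langle X\zeta,\zeta\rangle=0$, so $EX\zeta\in\mathbb C\zeta$. Therefore
$$(EX-XE)\zeta\equiv-iX\zeta\pmod{\mathbb C\zeta}.$$
The orbit $K[\zeta]$ thus has complex tangent spaces, and is a connected complex submanifold of projective space.

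Let $U_\Pi$ be the span of $K\Pi$. Let $h$ be an invariant polynomial, let $u\notin U_\Pi^\perp$, and put $v=\nabla h(u)$. Invariance under the conjugates of $E$ says that the meromorphic function $\langle\zeta',v\rangle/\langle\zeta',u\rangle$ is real on $K[\zeta]$. It is therefore constant. So the projections of $v$ and $u$ onto $U_\Pi$ are proportional, and $h$ is $SO(U_\Pi)$-invariant.

If $U_\Pi$ and $U_{\Pi'}$ are not orthogonal, then $0\ne EU_{\Pi'}\subset\Pi\cap U_{\Pi'}$. This gives $\Pi\subset U_{\Pi'}$, and by symmetry $U_\Pi=U_{\Pi'}$. Invariant polynomials separate orbits of compact groups. Hence each $K$-orbit is a product of spheres in the distinct $U_\Pi$ and a fixed vector. □

### A.3 PROOF OF PROPOSITION A.1

For a simple ideal $\mathfrak s\subset\mathfrak k$, define its index $\ell(\mathfrak s)$ by $\operatorname{tr}_U(X^2)=\ell(\mathfrak s)\operatorname{tr}((\operatorname{ad}X)^2)$ for $X\in\mathfrak s$. The index is additive over the summands of $U$.

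Let $\mathfrak h$ be the principal isotropy algebra of $K$ on $U^2$. It acts trivially on the normal space of the orbit, so $U^2$ is the sum of $\mathfrak k/\mathfrak h$ and a trivial $\mathfrak h$-module. Write $X\in\mathfrak h$ as $X_0+\sum X_{\mathfrak s}$ with $X_0$ central. Comparing traces of $X^2$ gives
$$2\,|\operatorname{tr}_UX_0^2|+\sum_{\mathfrak s}(2\ell(\mathfrak s)-1)\,|\operatorname{tr}(\operatorname{ad}X_{\mathfrak s})^2|\le0.\tag{4}$$

We use the table of indices in Andreev et al. (1967), doubled for representations of complex or quaternionic type. The nontrivial real irreducible representations of compact simple Lie algebras with index at most $1/2$ are:

| Algebra | Representation | Index |
|---|---|---|
| $\mathfrak{so}(N)$, $N\ge5$ | $\mathbb R^N$ | $1/(N-2)$ |
| $\mathfrak{su}(N)$, $N\ge3$ | $\mathbb C^N$ | $1/N$ |
| $\mathfrak{sp}(N)$, $N\ge1$ | $\mathbb H^N$ | $1/(N+1)$ |
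| $\mathfrak{so}(7),\mathfrak{so}(8),\mathfrak{so}(9),\mathfrak{so}(10)$ | spinors $\mathbb R^8,\mathbb R^8_\pm,\mathbb R^{16},\mathbb C^{16}$ | $1/5,\ 1/6,\ 2/7,\ 1/2$ |
| $\mathfrak g_2,\mathfrak{sp}(3),\mathfrak f_4,\mathfrak e_6$ | $\mathbb R^7,\mathbb R^{14},\mathbb R^{26},\mathbb C^{27}$ | $1/4,\ 1/2,\ 1/3,\ 1/2$ |

Suppose $\ell(\mathfrak s)\le1/2$. Let $S\subset K$ be the corresponding connected subgroup, and put $U_{\mathfrak s}=\mathfrak sU$. Denote real representations by their dimensions. Up to triality, adding indices leaves three types.

- **Type I.** The standard modules $\mathbb K^{N\times m}$, where $N>m$ unless $N=m=1$. Also $6+8$ for $\mathfrak{so}(6)$; $8$, $8+8$, $7+8$ for $\mathfrak{so}(7)$; $8+8'$, $8+8+8'$ for $\mathfrak{so}(8)$; $16$ for $\mathfrak{so}(9)$; and $7$, $7+7$ for $\mathfrak g_2$.
- **Type II.** $14$ for $\mathfrak{sp}(3)$, and $26$ for $\mathfrak f_4$.
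- **Type III.** $8+8'+8''$ for $\mathfrak{so}(8)$; $9+16$ for $\mathfrak{so}(9)$; $\mathbb C^{16}$ for $\mathfrak{so}(10)$; and $\mathbb C^{27}$ for $\mathfrak e_6$.

We argue by induction on $\dim U$.

*Type I.* In the nonstandard cases, view each isotypic component as $\mathbb R^{N\times m}$ with $m\le2$. In every case, $S$ is transitive on the product of the corresponding Stiefel manifolds. For the nonstandard cases this follows from the classical sphere actions (Harvey, 1990):
$$S^{15}=Spin(9)/Spin(7),\qquad S^7=Spin(7)/G_2,\qquad S^6=G_2/SU(3),$$
and the transitivity of $Spin(6)=SU(4)$ and $Spin(5)=Sp(2)$ on $S^7$. So the $S$-orbits in $U_{\mathfrak s}$ are the level sets of the Gram matrices.

The group $K$ preserves each isotypic component. If $m=1$, it preserves the norm there. If $m\ge2$, it acts by left and right unitary multiplications, so it preserves $\operatorname{tr}((u^*u)^2)$. By Lemmas A.2(d) and A.3, it then preserves the Gram matrix. Hence, for $u'\in U_{\mathfrak s}$ and $u''\perp U_{\mathfrak s}$,
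$$K(u',u'')=Su'\times Ku''.$$
Induction, applied to $U_{\mathfrak s}^\perp$, proves the proposition. We may therefore assume that no ideal has Type I.

*Type II.* Here $U_{\mathfrak s}$ is the traceless Jordan algebra of Lemma A.4, and $K$ acts on it through $S$, by automorphisms. By Lemmas A.2(d) and A.4, this action is trivial, a contradiction.

*Type III.* The image of $\mathfrak k$ on $U_{\mathfrak s}$ is $\mathfrak s$, possibly with an added $\mathfrak u(1)$ in the two complex cases. In those cases $\ell=1/2$, so (4), applied to the image, places its principal isotropy algebra on pairs inside $\mathfrak s$. The principal isotropy algebras of $\mathfrak s$ on single vectors are classical (Hsiang & Hsiang, 1970):

| $\mathfrak s$ | Isotropy algebra | Nontrivial part of its action on $U_{\mathfrak s}$ |
|---|---|---|
| $\mathfrak{so}(8)$ | $\mathfrak{su}(3)$ | three copies of $\mathbb C^3$ |
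| $\mathfrak{so}(9)$ | $\mathfrak g_2$ | three copies of $\mathbb R^7$ |
| $\mathfrak{so}(10)$ | $\mathfrak{su}(4)$ | two copies of $\mathbb R^6\oplus\mathbb C^4$ |
| $\mathfrak e_6$ | $\mathfrak{so}(8)$ | two copies of $8+8'+8''$ |

A second generic vector reduces each algebra to zero. The first row is immediate. In the second, the successive stabilizers are $\mathfrak{su}(3)$, $\mathfrak{su}(2)$ and $0$. In the third, two vectors of $\mathbb R^6$ leave $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, which has zero generic stabilizer on $\mathbb C^2\oplus\mathbb C^2$. The fourth follows from the first.

Thus every $X\in\mathfrak h$ has $X_{\mathfrak s}=0$ whenever $\ell(\mathfrak s)\le1/2$. By (4), $\mathfrak h=0$, and Lemma A.5 finishes the proof. □

## B PROOFS

### B.1 PROOF OF THEOREM 3.1

Write $U(x)=U_\mu(x)$ for $x\in\Omega_\mu$.

**Step 1: a canonical group.** Call a system on $U(x)$ *admissible* if its group preserves every $f_r|_{U(x)}$. The direct sum of two admissible systems, with values in the direct sum of their targets, is admissible. Its group contains both original groups. An admissible system $\widehat{\mathcal D}$ whose group has maximal dimension therefore yields a group $\widehat K(x)$ containing all the others. This group depends only on the projection of $\mu$ onto $U(x)$.

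**Step 2: the bundle of subspaces.** Give the bundle $x\mapsto U(x)$ the connection obtained by differentiating in $V$ and projecting onto $U(x)$. For $\xi\in V^3$, let $D_\xi:U(x)\to U(x)^\perp$ be its second fundamental form. Thus $D_\xi u$ is the normal part of $\partial_\xi u$ for any section $u$. In particular, $D_\xi x_i$ is the normal part of $\xi_i$. So the $D_\xi$ form a system.

For $u\in U(x)$, the Hessian $\nabla^2f_r(u)$ preserves $U(x)$, and hence also $U(x)^\perp$. Differentiating the section $\nabla f_r(u)$ gives
$$D_\xi\nabla f_r(u)=\nabla^2f_r(u)D_\xi u.$$
By symmetry of the Hessian, $\langle\nabla f_r(u),[D_\xi,D_\eta]u\rangle=0$. The system is therefore admissible. By the Gauss equation, the curvature of the bundle is $[D_\xi,D_\eta]$, so it lies in the Lie algebra of $\widehat K(x)$.

Parallel transport preserves each $f_r$, because a parallel vector moves normally to $U(x)$ while $\nabla f_r$ lies in $U(x)$. It therefore conjugates the groups $\widehat K(x)$ to each other. So the fixed vectors of $\widehat K(x)$ form a parallel subbundle, as do the symmetric operators commuting with $\widehat K(x)$. The curvature acts trivially on both subbundles, so both are flat.

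**Step 3: extension to $V$.** Fix $x^\circ\in\Omega_\mu$ and a product of open balls $O=O_1\times O_2\times O_3\subset\Omega_\mu$ around it. Put $U^\circ=U(x^\circ)$, and let $V_0\subset U^\circ$ be the fixed space of $\widehat K(x^\circ)$. Each vector of $V_0$ extends to a parallel section on $O$. By Lemma A.2(c), the normal derivative of this section vanishes too, so it is constant.

Each symmetric $b$ commuting with $\widehat K(x^\circ)$ extends to a parallel section $b(x)$ on $O$. Lemma A.2(b), applied to the system of Step 2, gives a symmetric operator
$$B(x)=b(x)\oplus\rho(b(x))\quad\text{on}\quad V=U(x)\oplus U(x)^\perp.$$
Adding the tangential and normal derivatives yields
$$\partial_\xi\big(b(x)x_i\big)=B(x)\xi_i.$$
Hence $b(x)x_1$ depends only on $x_1$, and so does its derivative $B(x)$. In the same way, $B(x)$ depends only on $x_2$. So $B$ is constant.

For $x\in O$, parallel transport from $U(x)$ to $U^\circ$ preserves the component in $V_0$, every form $\langle Bu,u\rangle$, and every $f_r$. By Proposition A.1, on $U^\circ$ the first two kinds of data determine $f_r$. Applying this to the vector $x_1$, we see that they also determine $f_r$ on $O_1$.

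Let $\mathcal A$ be the algebra generated by the operators $B$. It is closed under adjoints, preserves $V_0$, and contains both the identity and the projection onto $V_0$. The structure theorem for real matrix $*$-algebras gives
$$V_0^\perp=\bigoplus_\alpha V_\alpha,\qquad V_\alpha\cong\mathbb K_\alpha^{N_\alpha\times m_\alpha},$$
where $\mathcal A$ acts as the sum of the algebras $\mathcal A_\alpha$ of all right multiplications. Since the generators are symmetric, $m_\alpha=1$ forces $\mathbb K_\alpha=\mathbb R$.

The group $G$ preserves the data above. Hence $f_r(gu)=f_r(u)$ for $g\in G$ near the identity and $u$ near $x_1^\circ$. As $f_r$ is a polynomial, it is invariant under the identity component of $G$.

**Step 4: symmetry and generation.** Every $a\in\mathcal A$ preserves $U^\circ$ and satisfies $D_\xi a=aD_\xi$ at $x^\circ$. The images of the $D_\xi$ span $(U^\circ)^\perp$, so $\mathcal A$ acts faithfully on $U^\circ$.

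By Lemma A.2(b) and multiplication, each $a\in\mathcal A$ also satisfies $Da=\rho(a)D$ for $D\in\widehat{\mathcal D}$. Take a generic triple $y$ in $U^\circ$, and suppose that $\sum_ia_iy_i=0$ with $a_i\in\mathcal A_\alpha$. Then $\sum_i\rho(a_i)Dy_i=0$ for all $D\in\widehat{\mathcal D}$, so each $\rho(a_i)=0$. By Lemma A.2(c), $a_iU^\circ\subset V_0\cap V_\alpha=0$, and hence $a_i=0$. Therefore
$$\dim(U^\circ\cap V_\alpha)\ge3m_\alpha^2\dim_{\mathbb R}\mathbb K_\alpha.\tag{5}$$
In particular $N_\alpha\ge3m_\alpha$. So $G$ and its identity component have the same orbits on $V$, which proves part 1.

For $x\in\Omega_\mu$, the space described in part 2 is the fixed space of the stabilizer of $x$ in $G$. It is self-consistent, so it contains $U(x)$. By (5), its dimension is at most $\dim U^\circ=\dim U(x)$, with equality only if the columns are independent. This proves part 2.

**Step 5: rigidity.** Every $U(x)$ equals $gU^\circ$ for some $g\in G$. Thus $V_0$ is the fixed space of $\widehat K(x)$, and $\mathcal A|_{U(x)}$ is generated by the symmetric operators commuting with $\widehat K(x)$. Both depend only on the core.

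An isometry $R$ of cores therefore maps $V_0$ onto the corresponding space $W_0$ and identifies the two algebras. We can then write the blocks of $\nu$ as $W_\alpha=\mathbb K_\alpha^{N'_\alpha\times m_\alpha}$, with $R$ commuting with right multiplication. On each block, $R$ is induced by a $\mathbb K_\alpha$-linear isometry of column spaces.

Every vector can be moved into the core by a symmetry from part 1. Consequently, for $u\in V$ and $v\in W$,
$$Ru_0=v_0\ \text{ and }\ u_\alpha^*u_\alpha=v_\alpha^*v_\alpha\ \ (1\le\alpha\le s)\quad\Longrightarrow\quad S_\mu(u)=S_\nu(v).\tag{6}$$
If the heights agree, extend each isometry of column spaces to $\mathbb K_\alpha^{N_\alpha}$. By (6), the resulting isometry $V\to W$ preserves all slices, so it carries $\mu$ to $\nu$. □

### B.2 PROOF OF THEOREM 3.3

Symmetry and the triangle inequality are inherited from the Wasserstein distance. Words are equivariant under isometries, so isometric measures are at distance zero.

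Suppose $ASGW(\mu,\nu)=0$. Couple the Gaussian triples $x,x'$ so that their signatures agree almost surely. Almost surely, $x\in\Omega_\mu$ and $x'\in\Omega_\nu$. Words are closed under rational linear combinations, and signatures record norms. Hence $w^\mu(x)\mapsto w^\nu(x')$ extends to a linear isometry $U_\mu(x)\to U_\nu(x')$. It preserves slices, so it is an isometry of cores.

Identify the two sets of blocks using one fixed isometry of cores. The matchings induced by all such isometries then form a finite permutation group $\Gamma$. The vectors $(\|x_{1,\alpha}\|^2)_\alpha$ and $(\|x'_{1,\alpha}\|^2)_\alpha$ almost surely lie in the same $\Gamma$-orbit. So their laws agree after averaging over $\Gamma$.

The first vector has independent chi-squared coordinates, with joint density proportional to
$$e^{-\sum_\alpha t_\alpha/2}\prod_\alpha t_\alpha^{\dim V_\alpha/2-1}.$$
The second has the analogous density with $\dim W_\alpha$. Distinct monomials are linearly independent. Hence some $\gamma\in\Gamma$ satisfies $\dim W_{\gamma(\alpha)}=\dim V_\alpha$ for all $\alpha$. By part 3 of Theorem 3.1, $\mu$ and $\nu$ are isometric.

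Finally, consider measures supported in a fixed ball. Weak convergence implies convergence of each $w^\mu(x)$ and of its slice. By dominated convergence, ASGW is weakly continuous. So is GW. This set of measures is compact and the two distances have the same zeros, so they have the same convergent sequences. □

### B.3 PROOF OF THEOREM 3.5

By compactness of the spheres, closures of strategies are strategies, as are Hausdorff limits of closed strategies. So if $MSGW_k(\mu,\nu)=0$, there is a strategy $\mathcal S$ of cost zero. Each of its positions defines a linear isometry $\theta_i\mapsto\phi_i$ between the spans, which preserves all slices.

**Lemma B.1.** *Let $(x,x')$ occupy any three slots of a position in $\mathcal S$. There is a slice-preserving linear isometry $R:U_\mu(x)\to U_\nu(x')$ with $Rw^\mu(x)=w^\nu(x')$ for all words. For every other pair $(a,a')$ of that position and every $u\in U_\mu(x)$, we have $\langle u,a\rangle=\langle Ru,a'\rangle$.*

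*Proof.* Keep these three slots fixed. Let $\mathcal P$ be the set of pairs that occur in any other slot, over all such positions of $\mathcal S$. Every unit vector on either side occurs in $\mathcal P$. Call $(u,u')\in V\times W$ *pinned* if
$$\langle u,a\rangle=\langle u',a'\rangle\quad\text{for all }(a,a')\in\mathcal P.$$
Pinned pairs form a linear space containing each $(x_i,x_i')$. Maximizing over $\mathcal P$ shows that $\|u\|=\|u'\|$.

Let $(u,u')$ be pinned with $u\ne0$, and take a position containing $(a,a')\in\mathcal P$. Since $k\ge5$, another slot is free. Move it to $u/\|u\|$. By the equality case of Cauchy-Schwarz, the answer is $u'/\|u\|$. Therefore $f_r(u+ta)=g_r(u'+ta')$ for all $t$ and $r$.

At $t=0$ this gives equal slices. The derivative at $t=0$ shows that $(\nabla f_r(u),\nabla g_r(u'))$ is pinned. For $u=0$ both gradients vanish. By induction, all pairs $(w^\mu(x),w^\nu(x'))$ are pinned, and the lemma follows. □

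**Part 1.** Choose unit vectors $x\in\Omega_\mu$ in three slots, with answers $x'$. The lemma shows that the core of $\nu$ has dimension at least that of the core of $\mu$. By symmetry the dimensions are equal. Thus $x'\in\Omega_\nu$, and $R$ is an isometry of cores. Use it to match the blocks.

Let $(a,a')$ be another pair in a position containing $(x,x')$. Move a further slot to the normalization of $x_1+\varepsilon a$. Since positions define linear isometries, the answer is the normalization of $x_1'+\varepsilon a'$. Apply the lemma to this slot and the slots of $x_2,x_3$. For small $\varepsilon$ we obtain isometries of cores $R_\varepsilon$, with $R_0=R$.

These depend continuously on $\varepsilon$, as one sees by choosing words that form a basis. They therefore induce the same matching of blocks for all small $\varepsilon$. Hence
$$\|x_{1,\alpha}+\varepsilon a_\alpha\|^2=\|x'_{1,\alpha}+\varepsilon a'_\alpha\|^2$$
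for all small $\varepsilon$, which gives $\|a_\alpha\|=\|a'_\alpha\|$.

Together with the last statement of the lemma, this shows that directions in $V_\alpha\cap U_\mu(x)^\perp$ are answered in $W_\alpha\cap U_\nu(x')^\perp$. Let $e_\alpha,e_\alpha'$ be the dimensions of these two spaces. Placing orthonormal vectors in the $k-3$ free slots gives $\min(e_\alpha,k-3)\le e'_\alpha$. The same holds with the sides exchanged. So either $e_\alpha=e'_\alpha$, or both are at least $k-3$.

**Part 2.** Let $R$ be the given isometry of cores. Take all positions in which $R\theta_{i,0}=\phi_{i,0}$ and $\theta_{i,\alpha}^*\theta_{j,\alpha}=\phi_{i,\alpha}^*\phi_{j,\alpha}$ for all $i,j,\alpha$. By (6), they have cost zero.

When one direction is replaced, the other $k-1$ pairs define an isometry of column spaces in each block. With the new direction included, the columns span at most $km_\alpha$ dimensions. The assumption on heights lets the isometry extend to this span, which supplies an answer. So these positions form a strategy. □

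### B.4 PROOF OF COROLLARY 3.6

Let $k\ge5$, and suppose that $MSGW_k(\mu,\nu)=0$ for non-isometric measures on $\mathbb R^d$. Use the matching of Theorem 3.5. By part 3 of Theorem 3.1, some matched heights differ. Since the total dimensions agree, there are blocks $\alpha\ne\beta$ with
$$e_\alpha>e'_\alpha\ge k-3,\qquad e'_\beta>e_\beta\ge k-3.$$
Both blocks have height at least five: a block with $m=1$ has height $3+e$, and a block with $m\ge2$ has height at least six. So $G$ contains $O(5)\times O(5)$, which proves part 1.

Each block contributes at least three dimensions to the core. Hence $d\ge\dim V_\alpha+\dim V_\beta\ge2k+1$. If $d\ge9$ and $k\ge d/2$, then $k\ge5$ and this is impossible. The ellipsoids of Section 5 give the converse. □

### B.5 PROOF OF PROPOSITION 4.2

The maps $S_\mu$ and $S_\nu$ are 2-Lipschitz. Relate a tuple on the sphere to a tuple in the net if corresponding directions are within distance $\varepsilon$. This is a strategy of cost at most $2\varepsilon$ between a measure with all directions and the same measure with net directions. Composing strategies on both sides gives the bound $4\varepsilon$.

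The finite game has $(2/\varepsilon)^{\mathcal O(kd)}$ positions. Each cost is computed to error $\mathcal O(\varepsilon)$ using a net of coefficients $t$ and sorting. For a threshold $\lambda$, start with all positions of cost at most $\lambda$, and repeatedly delete any position from which some move has no answer. A position survives if and only if the value is at most $\lambda$. This takes time polynomial in the number of positions. Rescaling $\varepsilon$ finishes the proof. □

### B.6 PROOF OF PROPOSITION 5.1

Let $V\cong\mathbb R^{14}$ be the traceless Hermitian $3\times3$ quaternionic matrices. Let $\mu$ be the $Sp(3)$-invariant measure on the matrices $P-I/3$, where $P$ is a rank one projection.

Any two elements of $V$ can be conjugated simultaneously to complex matrices. First diagonalize one of them. Next use diagonal unit quaternions to make the $(1,2)$ and $(1,3)$ entries of the other real. Finally use a scalar unit quaternion to make its $(2,3)$ entry complex. The complex matrices form the 8-dimensional fixed space of conjugation by $\mathbf iI$. So every pair lies in a proper self-consistent subspace.

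If the theorem held for pairs, some block would therefore have $N_\alpha>2m_\alpha$, and in particular $N_\alpha\ge3$. Changing the sign of one row would be a symmetry of $\mu$ whose $(-1)$-eigenspace has dimension between $1$ and $14/3$.

However, the support of $\mu$ spans $V$, so the symmetry group of $\mu$ is the isometry group $Sp(3)/\{\pm1\}$ of the quaternionic projective plane. Its involutions are conjugate to $\operatorname{diag}(1,1,-1)$ or to $\mathbf iI$. Their $(-1)$-eigenspaces in $V$ have dimensions $8$ and $6$, a contradiction. □
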